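# Dynamic Epistemic Logic with Iterated Communication Actions: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benevides and Lima combined action models with CCS-style communication and studied completeness and decidability for finite processes without common knowledge. We add common knowledge, iteration and, outside loops, factual change. Pre- and postconditions are epistemic formulas without dynamic modalities. Loops may contain *transmissions*: action models without factual change whose relations are functions with no cycles other than self-loops. These include public and private announcements, tests, lies and lost messages.

We classify all prefix-closed restrictions on the sequences of modalities that repeated transmissions may use. If the restriction satisfies a syntactic condition, called tameness, the logic is completely axiomatizable, decidable and has the finite model property. Tameness allows messages of any modal depth, including certain reports of ignorance. For every other restriction, validity is $\Pi^1_1$-hard. The results hold over K45 models and over S5 initial models.

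## 1 Introduction

Action Model Logic describes how events change what agents know and believe. It is completely axiomatizable and decidable with common knowledge [3], and extensions with factual change have the same properties [6]. The logic DELWCA of Benevides and Lima [4] lets agents run in parallel and treats a synchronization between two of them as a private announcement. Their main theorem asserts soundness, completeness and decidability. Their processes have no loops, and they leave common knowledge, iteration, unreliable agents and postconditions as future work.

Iteration is the main obstacle. CCS-based dynamic logics admit loops over uninterpreted actions [5], but Miller and Moss [11] proved that iterated public announcements make validity $\Pi^1_1$-complete. Even plan existence from a given finite model is undecidable for preconditions of modal depth one [1], although it is decidable for propositional actions [15].

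The closest positive result we know is that of Li and Wang [10], as reported in [14]: single-agent S5 public announcement logic with regular programs is axiomatizable and decidable. For several agents, repeating the announcement of a positive formula has no further effect [8]. Sadzik [12] studies when the iteration of one action model stabilizes. Yamada [14] shows that if a repeated public announcement stabilizes in finite time on every model, then it does so within a uniform bound.

**Example.** A teacher and a student talk privately for an unbounded number of rounds. The student reports what she is unsure of. The teacher says what he knows, and what he knows that she knows. Both make arbitrary remarks about the beliefs of an absent student. We show that the logic of such conversations is decidable. It becomes highly undecidable if the repeated messages may also speak freely of the teacher's own uncertainty, or of his knowledge of the student's uncertainty.

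In general, a *policy* specifies which sequences of nested modalities each group may use in repeated messages. We prove that the *tame* policies of Definition 3.5 are exactly those whose logic is decidable, and exactly those whose logic is axiomatizable. Every tame logic contains the finite processes of [4]. The single-agent case, with static announcements and tests, is also tame.

The main step is Theorem 4.4. Given finitely many transmissions permitted by a tame policy, every sequence of them has a subsequence of bounded length with the same effect on all models.

Sections 2 and 3 introduce epistemic logic, action models and policies. Section 4 presents the logic and the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Multi-Agent Epistemic Logic

### 2.1 Language and Semantics

Fix a countably infinite set of proposition symbols and a set of agents $\mathcal A=\{1,\dots,n\}$.

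**Definition 2.1.** The *static formulas* are
$$\theta::=p\mid\top\mid\neg\theta\mid\theta\wedge\theta\mid K_i\theta\mid C_G\theta,$$
where $i\in\mathcal A$ and $\emptyset\ne G\subseteq\mathcal A$. The duals of $K_i$ and $C_G$ are $\hat K_i$ and $\hat C_G$.

**Definition 2.2.** A *model* is a Kripke model $M=(W,(R_i)_{i\in\mathcal A},V)$ with transitive and Euclidean relations, that is, a K45 model. It is an *S5 model* if the relations are also reflexive. The formula $K_i\theta$ holds at $w$ if $\theta$ holds throughout $R_i(w)$. The formula $C_G\theta$ holds at $w$ if $\theta$ holds at the end of every nonempty path from $w$ along $\bigcup_{i\in G}R_i$.

In every model,
$$xR_iy\quad\text{implies}\quad R_i(x)=R_i(y).\tag{1}$$
Submodels are always induced submodels, and may be empty.

### 2.2 Patterns

**Definition 2.3.** A *pattern* is a word over the symbols $\Box_i,\Diamond_i$ for $i\in\mathcal A$. It is *over* $X\subseteq\mathcal A$ if all its indices lie in $X$. The set $\operatorname{pat}(\theta)$ is computed from the negation normal form of $\theta$. Literals and constants give $\{\varepsilon\}$, conjunctions and disjunctions give unions, and
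$$\operatorname{pat}(K_i\theta)=\{\varepsilon\}\cup\Box_i\operatorname{pat}(\theta),\qquad
\operatorname{pat}(C_G\theta)=\{\varepsilon\}\cup\{\Box_i:i\in G\}^+\operatorname{pat}(\theta).$$
The clauses for $\hat K_i$ and $\hat C_G$ use diamonds in place of boxes.

Thus $\operatorname{pat}(\theta)$ is regular and closed under prefixes. For instance, $\operatorname{pat}(K_1\neg K_2p)=\{\varepsilon,\Box_1,\Box_1\Diamond_2\}$.

## 3 Action Models

### 3.1 Language and Semantics

The following definition is standard [3, 6].

**Definition 3.1.** An *action model* consists of a finite set $E$ of events, transitive and Euclidean relations $\sim_i$ on $E$, and static formulas $\mathsf{pre}(e)$ and $\mathsf{post}(e,p)$. We require $\mathsf{post}(e,p)=p$ for all but finitely many $p$. An *action* $\alpha$ is an action model with a root event, whose conditions we write $\mathsf{pre}(\alpha)$ and $\mathsf{post}(\alpha,p)$.

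The states of $M\otimes\alpha$ are the pairs $(w,e)$ with $M,w\models\mathsf{pre}(e)$. Relations are defined componentwise, and $p$ holds at $(w,e)$ iff $M,w\models\mathsf{post}(e,p)$. The action is *executable* at $(M,w)$ if $M,w\models\mathsf{pre}(\alpha)$. Its *result* is $M\otimes\alpha$, pointed at the pair of $w$ and the root.

Products are again models, and execution respects bisimilarity. Words of actions are executed from left to right. We write $\alpha\sim_i\beta$ if the two actions have the same action model and $\sim_i$-related roots. This extends letter by letter to words of equal length.

### 3.2 Transmissions and Policies

**Definition 3.2.** An action is a *transmission* if:

1. $\mathsf{post}(e,p)=p$ for all $e$ and $p$;
2. each $\sim_i$ is a total function, written $e\mapsto e\cdot i$;
3. the graph $\bigcup_i\sim_i$ has no cycles other than self-loops.

The *audience* of an event is $\operatorname{aud}(e)=\{i:e\cdot i=e\}$, the set of agents who perceive it correctly.

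**Example 3.3.** The private announcement $\tau_G(\theta)$ has a root $\mathsf s$ with precondition $\theta$ and an event $\mathsf t$ with precondition $\top$. We have $\mathsf s\cdot i=\mathsf s$ for $i\in G$, and all other arrows lead to $\mathsf t$. For $|G|=2$ this is the communication action of [4]. Up to bisimilarity, it is a public announcement when $G=\mathcal A$ and a test when $G=\emptyset$.

Adding a new root $\mathsf r$ to $\tau_{\{i,j\}}(\theta)$ gives further transmissions. Unlisted arrows from $\mathsf r$ lead to $\mathsf t$.

| Transmission | $\mathsf{pre}(\mathsf r)$ | Arrows from $\mathsf r$ |
|---|---|---|
| $i$ lies to $j$ (compare [7]) | $K_i\neg\theta$ | $\mathsf r\cdot i=\mathsf r$, $\ \mathsf r\cdot j=\mathsf s$ |
| the message of $i$ is lost unnoticed | $\theta$ | $\mathsf r\cdot i=\mathsf s$ |
| a third agent $k$ secretly listens | $\theta$ | $\mathsf r\cdot k=\mathsf r$, $\ \mathsf r\cdot i=\mathsf r\cdot j=\mathsf s$ |

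**Definition 3.4.** A *policy* $P$ assigns a nonempty prefix-closed set $P(G)$ of patterns to every $G\subseteq\mathcal A$. It *permits* a transmission if $\operatorname{pat}(\mathsf{pre}(e))\subseteq P(\operatorname{aud}(e))$ for every event $e$.

**Definition 3.5.** Let $P[X]$ be the set of patterns over $X$ that belong to $P(G)$ for some $G\supseteq X$. The policy $P$ is *tame* if for every nonempty $X\subseteq\mathcal A$ there is $i\in X$ such that
$$P[X]\subseteq\{\Box_i,\Diamond_i\}^*\,\{\Box_j:j\in X\}^*.\tag{2}$$

Informally, within $X$ only one member's uncertainty may be mentioned, and never under another member's modality. Condition (2) for $X$ does not constrain anything under the modality of an agent outside $X$. Tests and events with a one-agent audience are unrestricted.

If $P(G)=\{\varepsilon\}$ whenever $|G|\ge3$, as for the point-to-point channels of [4], then (2) is a separate condition on each pair of agents.

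## 4 Dynamic Epistemic Logic with Iterated Communication Actions

### 4.1 Process Calculus

**Definition 4.1.** Local programs $\eta$ and processes $\pi$ are given by
$$\eta::=\mathbf 1\mid\alpha\mid\overline c(\theta)\mid c\mid\eta;\eta\mid\eta+\eta\mid\eta^*,$$
$$\pi::=\mathbf 1\mid\alpha\mid(\eta_1\parallel\dots\parallel\eta_n)\mid\pi;\pi\mid\pi+\pi\mid\pi^*.$$
Here $\alpha$ is an action, $\overline c(\theta)$ outputs the static formula $\theta$ on channel $c$, and $c$ is an input. The prefix $\alpha.\pi$ of [4] is written $\alpha;\pi$.

We write $\pi{\downarrow}$ if $\pi$ may terminate. This holds for $\mathbf 1$ and for starred expressions. It holds for a sum if it holds for some summand, and for a sequential or parallel composition if it holds for all components.

The transitions are given below. The letter $a$ ranges over actions, inputs and outputs, and the first three rows also apply to local programs.

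| Premises | Conclusions |
|---|---|
| none | $a\xrightarrow a\mathbf 1$ |
| $\pi\xrightarrow a\pi'$ | $\pi;\rho\xrightarrow a\pi';\rho$, $\quad\pi+\rho\xrightarrow a\pi'$, $\quad\rho+\pi\xrightarrow a\pi'$, $\quad\pi^*\xrightarrow a\pi';\pi^*$ |
| $\pi{\downarrow}$ and $\rho\xrightarrow a\rho'$ | $\pi;\rho\xrightarrow a\rho'$ |
| $\eta_i\xrightarrow\alpha\eta_i'$, with $\alpha$ an action | $(\cdots\parallel\eta_i\parallel\cdots)\xrightarrow\alpha(\cdots\parallel\eta_i'\parallel\cdots)$ |
| $\eta_i\xrightarrow{\overline c(\theta)}\eta_i'$, $\ \eta_j\xrightarrow c\eta_j'$, $\ i\ne j$ | $(\cdots\eta_i\cdots\eta_j\cdots)\xrightarrow{\tau_{\{i,j\}}(\theta)}(\cdots\eta_i'\cdots\eta_j'\cdots)$ |

The *graph* of $\pi$ consists of the processes reachable from $\pi$. Its edges are labelled by actions. A *trace* of $\pi$ is the label of a path from $\pi$ to some $\rho$ with $\rho{\downarrow}$. Blocked runs therefore give no trace. Counting blocked parallel compositions as terminated would not affect the proofs.

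The graph is finite and computable, as for partial derivatives [2]. Indeed, let $\partial\pi$ be the set of expressions reachable in at least one step. Then
$$\partial(\pi+\rho)\subseteq\partial\pi\cup\partial\rho,\qquad\partial(\pi;\rho)\subseteq(\partial\pi;\rho)\cup\partial\rho,\qquad\partial(\pi^*)\subseteq\partial\pi;\pi^*,$$
and a parallel composition stays within the product of the graphs of its components.

**Definition 4.2.** A *$P$-process* is one in which every edge on a cycle is labelled by a transmission permitted by $P$. A process is *tame* if, for each strongly connected component of its graph, the labels of the edges inside it are transmissions permitted by one tame policy.

Different components may use different policies, and actions between components are arbitrary. In particular, every process without iteration is tame. Tameness of a process is decidable, because the least policy permitting a given finite set of transmissions consists of computable regular languages.

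**Example 4.3.** One conversation of the kind described in the introduction is
$$\big(\overline c(K_1p)+\overline c(K_1\neg K_3K_2p)+d\big)^*\ \parallel\ \big(c+\overline d(\hat K_2(q\wedge K_1p))\big)^*\ \parallel\ \mathbf 1.$$
The nonempty patterns over $\{1,2\}$ are $\Box_1$, $\Diamond_2$ and $\Diamond_2\Box_1$. So (2) holds with $i=2$, and the process is tame.

### 4.2 Bisimulation

For words of actions, write $u\equiv v$ if they are executable at the same pointed models and always have bisimilar results. This is a congruence for concatenation.

**Theorem 4.4 (Finiteness).** Let $S$ be a finite set of transmissions permitted by a tame policy. One can compute from $S$ a number $b$ such that every $u\in S^*$ has a subsequence $v$ with $|v|\le b$ and $u\equiv v$.

The proof is in Appendix B. It is not enough to keep the first occurrence of each letter. For example, $\bigwedge_{k<r}(\neg p_k\vee\hat K_1p_{k+1})$ is permitted by a tame policy. Take one equivalence class of $r$ states, where state $k<r$ satisfies only $p_k$. Each of $r$ successive public announcements of this formula deletes one state.

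**Corollary 4.5.** For a tame process $\pi$ one can compute $B$ such that, for every node $\rho$ of its graph, every trace of $\rho$ is $\equiv$-equivalent to a trace of $\rho$ of length at most $B$.

*Proof.* Let the graph have $q$ nodes. By Theorem 4.4, we can compute $D\ge1$ such that the words over the labels inside any one component form at most $D$ classes.

Take a shortest terminating path from $\rho$ whose label is equivalent to the given trace. It visits each component in a single stretch. If a stretch had at least $qD$ edges, two of its prefixes would have equivalent labels and end at the same node. Removing the segment between them would give a shorter path with an equivalent label. Hence $B=q^2D$ suffices. ∎

### 4.3 Language

**Definition 4.6.** The formulas are
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[\pi]\varphi,$$
with $\langle\pi\rangle\varphi=\neg[\pi]\neg\varphi$. The language $\mathcal L_{\rm tame}$ uses only tame processes, and $\mathcal L_P$ uses only $P$-processes. A formula is *basic* if each of its processes is a single action.

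If $P$ is tame, then $\mathcal L_P\subseteq\mathcal L_{\rm tame}$. Every $\mathcal L_P$ contains the language of [4] with static preconditions. Requiring static preconditions costs that language no expressive power, since its dynamic modalities can be eliminated.

### 4.4 Semantics

We put $M,w\models[\pi]\varphi$ iff $\varphi$ holds in the result of every trace of $\pi$ that is executable at $(M,w)$. By induction, all formulas are invariant under bisimulation.

A formula is *valid* if it holds at all pointed models, and *S5-valid* if it holds at all pointed S5 models. In the second case only the initial model must be S5.

For $u=\alpha_1\cdots\alpha_k$, the notation $[u]\varphi$ abbreviates $[\alpha_1]\cdots[\alpha_k]\varphi$. Executability of a word is expressed by the formulas
$$\mathsf{ex}(\varepsilon)=\top,\qquad\mathsf{ex}(u\alpha)=\mathsf{ex}(u)\wedge[u]\mathsf{pre}(\alpha).$$

#### 4.4.1 Axiomatization

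Below, $O$ ranges over $K_i$, $C_G$ and $[\pi]$.

**Modal and Epistemic Axioms**

- (i) All propositional tautologies.
- (ii) $O(\varphi\to\psi)\to(O\varphi\to O\psi)$.
- (iii) $K_i\varphi\to K_iK_i\varphi$ and $\neg K_i\varphi\to K_i\neg K_i\varphi$.
- (iv) $C_G\varphi\to K_i(\varphi\wedge C_G\varphi)$, for $i\in G$.

**Action Model Axioms**

- (v) $[\alpha]p\leftrightarrow(\mathsf{pre}(\alpha)\to\mathsf{post}(\alpha,p))$.
- (vi) $[\alpha]\neg\varphi\leftrightarrow(\mathsf{pre}(\alpha)\to\neg[\alpha]\varphi)$.
- (vii) $[\alpha]K_i\varphi\leftrightarrow(\mathsf{pre}(\alpha)\to\bigwedge_{\alpha\sim_i\beta}K_i[\beta]\varphi)$.

**Expansion Axiom**

- (viii) $[\pi]\varphi\leftrightarrow\big(\varphi^\pi\wedge\bigwedge_{\pi\xrightarrow\alpha\rho}[\alpha][\rho]\varphi\big)$, where $\varphi^\pi$ is $\varphi$ if $\pi{\downarrow}$, and $\top$ otherwise.

**Inference Rules**

- Modus ponens and necessitation $\varphi/O\varphi$.
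- *Action rule.* Let $U$ be a finite set of words of actions, closed under $\sim_i$ for $i\in G$. From
$$\chi_u\wedge\mathsf{ex}(u)\to K_i(\chi_v\wedge[v]\varphi)\qquad(u\in U,\ i\in G,\ u\sim_iv),$$
infer $\chi_u\to[u]C_G\varphi$ for any $u\in U$.
- *Loop rule.* Take a formula $\chi_\rho$ for each node of the graph of $\pi$. From $\chi_\rho\to\varphi$ for all nodes with $\rho{\downarrow}$, and $\chi_\rho\to[\alpha]\chi_{\rho'}$ for all edges $\rho\xrightarrow\alpha\rho'$, infer $\chi_\pi\to[\pi]\varphi$.

The action rule is adapted from [3]. The loop rule is the induction rule of dynamic logic, stated for graphs.

We write $\vdash$ for derivability. The system $\vdash_{S5}$ has as axioms all theorems of $\vdash$ and all formulas $K_i\varphi\to\varphi$. Its rules are modus ponens, necessitation for $K_i$, and the action rule.

**Remark 4.7.** Two departures from the system of [4] are necessary. Take an S5 model with a $p$-state and a $\neg p$-state that agents 2 and 3 cannot distinguish. Execute $\alpha=\tau_{\{1,2\}}(p)$ at the $p$-state.

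The result satisfies $K_2p\wedge K_3\neg K_2p$, so $K_i\varphi\to\varphi$ cannot be combined with necessitation for actions. Also, axiom (xiv) of [4], namely $[\alpha.\pi]\varphi\leftrightarrow(\mathsf{pre}(\alpha)\to[\pi]\varphi)$, fails here for $\pi=\tau_{\{1,2\}}(\top)$ and $\varphi=K_2p$. Our proofs do not rely on the theorems of [4].

### 4.5 Soundness, Completeness and Decidability

#### 4.5.1 Soundness

**Theorem 4.8.** Every theorem of $\vdash$ is valid, and every theorem of $\vdash_{S5}$ is S5-valid.

See Appendix A.

#### 4.5.2 Completeness

**Theorem 4.9.** For every $\varphi\in\mathcal L_{\rm tame}$ one can compute a basic formula $\varphi'$ with $\vdash\varphi\leftrightarrow\varphi'$. If $\varphi$ is valid, then $\vdash\varphi$. If $\varphi$ is S5-valid, then $\vdash_{S5}\varphi$.

See Appendix C. For $\varphi\in\mathcal L_P$ with $P$ tame, the derivations given there stay within $\mathcal L_P$.

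#### 4.5.3 Decidability

**Theorem 4.10.** Over all models, and over S5 models, $\mathcal L_{\rm tame}$ has the finite model property and a decidable validity problem.

**Theorem 4.11.** Suppose that $P$ is not tame. Then validity and S5-validity for $\mathcal L_P$ are $\Pi^1_1$-hard. Moreover, some formula of $\mathcal L_P$ has an S5 model but no finite model. Both statements hold without common knowledge and with private announcements $\tau_G(\theta)$ as the only actions.

The proofs are in Appendices C and D. Together these theorems give the classification.

**Theorem 4.12 (Dichotomy).** For every policy $P$, over all models or over S5 models, the following are equivalent.

1. $P$ is tame.
2. Some algorithm decides validity on all inputs from $\mathcal L_P$.
3. Some sound, recursively enumerable system proves all valid formulas of $\mathcal L_P$.
4. $\mathcal L_P$ has the finite model property.
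5. Every formula of $\mathcal L_P$ is equivalent to one without iteration.

*Proof.* Theorems 4.8–4.10 show that 1 implies the other conditions. Theorem 4.11 shows that each of 2, 3 and 4 implies 1. Formulas without iteration lie in $\mathcal L_{\rm tame}$, so 5 implies 4. ∎

## 5 Conclusions

Completeness and decidability for communicating epistemic processes extend to common knowledge, to factual change outside loops, and to tame loops of possibly unreliable communication. Among the restrictions on transmissions that policies express, tameness is the exact limit.

The classification concerns policies, so a particular set of messages may be harmless without being tame. It does not cover loops over action models other than transmissions. Our bounds are computable but large, and we have not determined the exact complexity of the tame logic.

## References

1. A. Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.
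2. V. Antimirov. Partial derivatives of regular expressions and finite automaton constructions. *Theoretical Computer Science* 155, 1996.
3. A. Baltag, L. S. Moss and S. Solecki. Logics for epistemic actions: completeness, decidability, expressivity. arXiv:2203.06744. Earlier version in TARK 1998.
4. M. R. F. Benevides and I. M. S. Lima. Dynamic epistemic logic with communication actions. arXiv:1902.01164, 2019.
5. M. R. F. Benevides and L. M. Schechter. CCS-based dynamic logics for communicating concurrent programs. arXiv:0904.0034, 2009.
6. J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. *Information and Computation* 204, 2006.
7. H. van Ditmarsch. Dynamics of lying. *Synthese* 191, 2014.
8. H. van Ditmarsch and B. Kooi. The secret of my success. *Synthese* 151, 2006.
9. D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 1985.
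10. Li and Wang. An axiomatization for public announcement logic with iterated updates. 2026. Cited after [14].
11. J. S. Miller and L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79, 2005.
12. T. Sadzik. Exploring the iterated update universe. ILLC report PP-2006-26, 2006.
13. T. Schwentick, D. Thérien and H. Vollmer. Partially-ordered two-way automata: a new characterization of DA. DLT 2001.
14. E. Yamada. Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911, 2026.
15. Q. Yu, X. Wen and Y. Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. IJCAI 2013.

## Appendix A. Soundness Proof

Axioms (i)–(vii) follow directly from the definitions of models and products. Axiom (viii) divides the traces into the empty trace and those beginning with a transition. Necessitation for $[\pi]$ preserves validity because models are closed under products.

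For the loop rule, suppose the premises are valid and $\chi_\pi$ holds initially. By induction along an executable path, $\chi_\rho$ holds when the path reaches $\rho$. Hence $\varphi$ holds at the end of every executable trace.

For the action rule, suppose the premises hold throughout $M$ and $M,w\models\chi_u\wedge\mathsf{ex}(u)$. Write the states of the product with $u$ as pairs of a state of $M$ and a word. If $(w',v)$ is an $i$-successor of $(w,u)$ with $i\in G$, then
$$M,w'\models\chi_v\wedge\mathsf{ex}(v)\wedge[v]\varphi.$$
By induction the same holds along every nonempty $G$-path, so $M,w\models[u]C_G\varphi$.

This argument uses the premises only in $M$, so the action rule also preserves S5-validity. The remaining axioms and rules of $\vdash_{S5}$ are clearly sound for S5-validity. ∎

## Appendix B. Finiteness Proof

We prove Theorem 4.4 in three steps. We represent transmissions as deletions in a model divided into layers. We then bound the positions at which one layer can change while the higher layers stay fixed. Finally we induct over the layers.

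### B.1 Layers

Let $s=|S|\ge1$, and let $P$ be a tame policy permitting $S$. Let $E_m$ be the set of events of $m\in S$. Put $\Lambda=\prod_{m\in S}E_m$, and let $\lambda^0$ be the tuple of roots.

Agents act on $\Lambda$ componentwise. Write $\lambda\le\mu$ if $\mu=\lambda\cdot i_1\cdots i_k$ for some $k\ge0$. This is a partial order by Definition 3.2(3). Transitivity of $\sim_i$ gives $\lambda\cdot i\cdot i=\lambda\cdot i$.

A *layered model* is a model $N$ with a map $\ell$ from its states to $\Lambda$ such that $xR_iy$ implies $\ell(y)=\ell(x)\cdot i$. We call $\ell(x)$ the *layer* of $x$. For $m\in S$, let $N^m$ be the layered submodel on
$$\{x:N,x\models\mathsf{pre}(\ell(x)_m)\}.$$
For a word $u$, define $N^u$ by iterating this operation.

**Lemma B.1.** If $N^u=N^v$ for all layered models $N$, then $u\equiv v$.

*Proof.* Let $x\in N^m$. The $i$-successors of $(x,\ell(x)_m)$ in $N\otimes m$ are exactly the pairs $(y,\ell(y)_m)$ with $xR_iy$ and $y\in N^m$. Thus $x\mapsto(x,\ell(x)_m)$ is an isomorphism from $N^m$ onto a generated submodel of $N\otimes m$.

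Let $\ell(x)=\lambda^0$. By induction on $u$, the word $u$ is executable at $(N,x)$ iff $x\in N^u$, and its result is then bisimilar to $(N^u,x)$.

It remains to see that every $(M,w)$ is bisimilar to such an $(N,x)$. Give $N$ the states $W\times\Lambda$, with the valuation of the first coordinate and with the second coordinate as layer. Put $(y,\lambda)R_i(z,\lambda\cdot i)$ whenever $yR_iz$. These relations are transitive and Euclidean, and the first projection is a bisimulation. Take $x=(w,\lambda^0)$. ∎

### B.2 One Layer

Fix $\lambda\in\Lambda$ and put
$$X=\{j:\lambda\cdot j=\lambda\}=\bigcap_{m\in S}\operatorname{aud}(\lambda_m).$$
From layer $\lambda$, the arrows of agents in $X$ stay in that layer, and all other arrows lead to strictly higher layers. Every pattern over $X$ of a formula $\mathsf{pre}(\lambda_m)$ belongs to $P[X]$.

We work with static formulas in negation normal form. Call one *$X$-positive* if none of its patterns over $X$ contains a diamond. The next lemma is a layered version of the preservation of positive formulas under submodels [8].

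**Lemma B.2.** Let $N'$ be a submodel of a layered model $N$ that contains all states of layers $>\lambda$. Let $x\in N'$ have layer $\lambda$, and let $\theta$ be $X$-positive. If $N,x\models\theta$, then $N',x\models\theta$.

*Proof.* The layers $>\lambda$ form a generated submodel of both models, so truth in those layers is unchanged. We use induction on $\theta$. Literals, constants, conjunctions and disjunctions are immediate.

If the outer modality involves no agent of $X$, it inspects only higher layers, and the truth value is unchanged. Otherwise $X$-positivity forces $\theta$ to be $K_j\psi$ or $C_H\psi$, with $\psi$ again $X$-positive. Every state inspected in $N'$ was inspected in $N$, and so satisfied $\psi$ in $N$. It satisfies $\psi$ in $N'$ by the induction hypothesis if its layer is $\lambda$, and by the first observation otherwise. ∎

If $X\ne\emptyset$, fix $i\in X$ satisfying (2). Call a formula *simple* if it is built from $X$-positive formulas by $\wedge$, $\vee$, $K_i$ and $\hat K_i$. If $X=\emptyset$, every formula is $X$-positive, and we call every formula simple.

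**Lemma B.3.** For each $m\in S$ one can compute a simple formula $\theta_m$ equivalent to $\mathsf{pre}(\lambda_m)$.

*Proof.* Assume $X\ne\emptyset$. We show by induction that every formula whose patterns over $X$ lie in the right-hand side of (2) has a simple equivalent. Literals, constants, conjunctions and disjunctions are immediate. For a modal formula with argument $\psi$, let $H$ be the set of agents of its outer modality.

- If $H\cap X=\emptyset$, the formula is $X$-positive.
- If $H\cap X$ contains some $j\ne i$, then (2) forces the modality to be $K_j$ or $C_H$, and forces $\psi$ to be $X$-positive. The formula is again $X$-positive.
- If $H\cap X=\{i\}$, the induction hypothesis applies to $\psi$, since the language in (2) is closed under suffixes. This settles $K_i\psi$ and $\hat K_i\psi$. By transitivity of $R_i$,
$$C_H\psi\leftrightarrow\delta\wedge K_i(\psi\wedge\delta)\quad\text{is valid, where}\quad\delta=\bigwedge_{k\in H\setminus\{i\}}K_k(\psi\wedge C_H\psi).$$
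The formula $\delta$ is $X$-positive, since each such $k$ lies outside $X$. For $\hat C_H\psi$ use the dual equivalence. Its side formula is $X$-positive for the same reason. ∎

Each $\theta_m$ is a combination, by $\wedge$ and $\vee$, of $X$-positive formulas and of formulas beginning with $K_i$ or $\hat K_i$. Call the latter its *principal formulas*; there are none if $X=\emptyset$. Let $d$ bound their number for all $m$ and $\lambda$, and put
$$c=s\,2^d,\qquad h=(s+1)^c.$$

Fix a word $u=m_1\cdots m_r$. For a layered model $N$, write $N_t=N^{m_1\cdots m_t}$. Position $t$ is *$\lambda$-active* if, for **some** layered model $N$, a state of layer $\lambda$ lies in $N_{t-1}\setminus N_t$.

**Lemma B.4.** Let $I$ be an interval of positions, none of which is $\mu$-active for any $\mu>\lambda$. Then $I$ contains fewer than $h$ positions that are $\lambda$-active.

*Proof.* Fix a layered model $N$. Divide its layer $\lambda$ into *cells*, putting $x$ and $y$ together when $R_i(x)=R_i(y)$. If $X=\emptyset$, use singletons instead. When $X\ne\emptyset$, each cell is closed under $R_i$ by (1). In every submodel the surviving members of a cell have the same $i$-successors, so they agree on all principal formulas.

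Fix a cell $Z$, and let $D\subseteq I$ be the set of positions of $I$ at which $Z$ loses a state. Higher layers do not change during $I$. Hence Lemma B.2 applies from $N_{t-1}$ to $N_{t'-1}$ whenever $t<t'$ lie in $I$.

*Claim 1: $|D|\le c$.* Otherwise there are $t<t'$ in $D$ with the same letter $m$, such that the principal formulas of $\theta_m$ have the same values on $Z$ in $N_{t-1}$ and in $N_{t'-1}$. Let $x\in Z$ be deleted at $t'$. It survived step $t$, so $N_{t-1},x\models\theta_m$. In $N_{t'-1}$ the principal formulas have the same values at $x$, and the true $X$-positive formulas are still true. Thus $N_{t'-1},x\models\theta_m$, which contradicts the deletion of $x$.

*Claim 2: if $t<t'$ lie in $I$, $m_t=m_{t'}$ and $t'\in D$, then $D$ meets $[t,t')$.* Suppose not. Then $Z$ has the same surviving members in $N_{t-1}$ and $N_{t'-1}$, and all of them satisfy $\theta_{m_t}$ in $N_{t-1}$. Every simple formula true at one of them in $N_{t-1}$ is still true there in $N_{t'-1}$. This follows by induction, using Lemma B.2 in the base case and the closure of $Z$ under $R_i$ for $K_i$ and $\hat K_i$. So step $t'$ deletes nothing from $Z$, a contradiction.

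We now describe $D$ without reference to $N$ or $Z$. A *jump* chooses a letter of $S$ and moves from the current position to the next occurrence of that letter in $u$. Sequences of jumps are the one-way case of the turtle programs of [13].

We claim that the $k$-th element $t'$ of $D$ is reached from $\min I-1$ in at most $k$ jumps. If the letter $m_{t'}$ does not occur earlier in $I$, one jump suffices. Otherwise let $t$ be its last earlier occurrence. Claim 2 gives some $t''\in D\cap[t,t')$, and one jump leads from $t''$ to $t'$. The claim follows by induction on $k$.

By Claim 1, every element of $D$ is reached by between $1$ and $c$ jumps. At most $s+s^2+\dots+s^c<h$ positions can be reached in this way. This set of positions depends only on $u$ and $I$, so it contains every $\lambda$-active position of $I$. ∎

### B.3 Proof of Theorem 4.4

List $\Lambda$ so that higher layers come before lower ones. Let $a_k$ be the number of positions of $u$ that are active for at least one of the first $k$ layers, so that $a_0=0$.

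Removing the $a_{k-1}$ positions already counted leaves at most $a_{k-1}+1$ intervals. Lemma B.4 applies to each of them and the $k$-th layer. Therefore
$$a_k+1\le a_{k-1}+1+(a_{k-1}+1)(h-1)=(a_{k-1}+1)\,h.$$
So fewer than $b=h^{|\Lambda|}$ positions are active for any layer.

Let $v$ be the subsequence of $u$ at these positions. The omitted steps delete nothing, whatever the initial layered model. Hence $N^u=N^v$ for all $N$, and $u\equiv v$ by Lemma B.1.

Finally, we may take $P$ to be the least policy permitting $S$. Then the agents in (2), and hence $d$ and $b$, are computable from $S$. ∎

## Appendix C. Completeness Proof

We first treat basic formulas, adapting the finite canonical model method of [3] to postconditions and to our two classes of models. We then eliminate tame processes.

**Lemma C.1.** A basic formula consistent with $\vdash$ has a finite model of computably bounded size. If it is consistent with $\vdash_{S5}$, it has such an S5 model.

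*Proof.* In this proof, $\vdash$ denotes either system. The following schemes are derivable and valid:

- (D1) $\neg\mathsf{ex}(u)\to[u]\psi$;
- (D2) $\mathsf{ex}(u)\to([u]\neg\psi\leftrightarrow\neg[u]\psi)$;
- (D3) $\mathsf{ex}(u)\to([u]K_i\psi\leftrightarrow\bigwedge_{u\sim_iv}K_i[v]\psi)$;
- (D4) $\mathsf{ex}(u\alpha)\to([u\alpha]p\leftrightarrow[u]\mathsf{post}(\alpha,p))$.

Indeed, by normality and (vi), the formula $\neg\mathsf{pre}(\beta)$ implies every $[\beta]\psi$, and under $\mathsf{pre}(\beta)$ the operator $[\beta]$ commutes with Boolean connectives. Also $\mathsf{ex}(\beta u)$ is provably equivalent to $\mathsf{pre}(\beta)\wedge[\beta]\mathsf{ex}(u)$. Each scheme now follows by induction on $u$, applying necessitation for the first letter. Scheme (D3) also uses (vii), and the base case of (D4) is (v).

*Closure.* Let $\varphi_0$ be a consistent basic formula. Give proposition symbols and $\top$ weight $1$. Each of $\neg,\wedge,K_i,C_G$ adds $1$ to the total weight of its arguments. Let $\|\alpha\|$ be $1$ plus the total weight of the preconditions and nontrivial postconditions of the action model of $\alpha$. Put $\|[\alpha]\psi\|=1+\|\alpha\|+\|\psi\|$. The weight of a pair $(u,\psi)$ is $\|\psi\|$ plus the weights of the letters of $u$.

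Let $\mathit{Cl}$ be the finite set of pairs $(u,\psi)$ of weight at most $\|\varphi_0\|$ such that:

- the letters of $u$ are action models occurring in $\varphi_0$, with arbitrary roots;
- $\psi$ is a subformula of $\varphi_0$, or of a precondition or nontrivial postcondition of one of these action models.

Let $\Sigma$ consist of the formulas $[u]\psi$ and $K_i[u]\psi$, for $(u,\psi)\in\mathit{Cl}$ and $i\in\mathcal A$.

*Model.* An *atom* is a consistent conjunction containing exactly one of $\sigma$ and $\neg\sigma$ for each $\sigma\in\Sigma$. Write $\gamma\vdash\chi$ for $\vdash\gamma\to\chi$. The states of $M$ are the atoms, and $p$ holds at $\gamma$ iff $\gamma\vdash p$. Put $\gamma R_i\delta$ iff, for every $(u,\psi)\in\mathit{Cl}$:

- $\gamma$ and $\delta$ agree on $K_i[u]\psi$;
- $\gamma\vdash K_i[u]\psi$ implies $\delta\vdash[u]\psi$.

These relations are transitive and Euclidean, and they are reflexive in the S5 case. If $\gamma R_i\delta$ fails, then normality and (iii) give $\gamma\vdash K_i\neg\delta$. Since the disjunction of all atoms is provable,
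$$\gamma\vdash K_i\bigvee\{\delta:\gamma R_i\delta\}.\tag{3}$$

*Truth.* We show, by induction on the weight of $(u,\psi)\in\mathit{Cl}$, that
$$M,\gamma\models[u]\psi\quad\text{iff}\quad\gamma\vdash[u]\psi.$$
Let $U$ be the set of words obtained from $u$ by changing roots. For $v\in U$, the nontrivial conjuncts of $\mathsf{ex}(v)$ come from pairs of smaller weight. So every atom $\delta$ proves $\mathsf{ex}(v)$ if $v$ is executable at $\delta$, and proves $\neg\mathsf{ex}(v)$ otherwise. By (D1), we may assume that $u$ is executable at $\gamma$.

The case $\psi=\top$ is trivial. The case $\psi=p$ follows from the valuation when $u$ is empty, and from (D4) otherwise. Negation uses (D2), and conjunction uses normality. For $\psi=[\alpha]\xi$, use the lighter pair $(u\alpha,\xi)$.

Let $\psi=K_i\xi$. By (3) and the definition of $R_i$, we have $\gamma\vdash K_i[v]\xi$ iff every $i$-successor of $\gamma$ proves $[v]\xi$. Now apply (D3) and the induction hypothesis.

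Let $\psi=C_G\xi$, and first suppose $\gamma\vdash[u]C_G\xi$. By (iv) and (D3),
$$\gamma\vdash K_i[v]\xi\wedge K_i[v]C_G\xi\qquad(i\in G,\ u\sim_iv).$$
Thus, if $(\delta,v)$ is a $G$-successor of $(\gamma,u)$ in the product, then $\delta$ proves $\mathsf{ex}(v)$, $[v]\xi$ and $[v]C_G\xi$. We repeat this along any $G$-path and apply the induction hypothesis to $(v,\xi)$. This gives $M,\gamma\models[u]C_G\xi$.

For the converse, put $\chi_v=\bigvee\{\delta:M,\delta\models[v]C_G\xi\}$ for $v\in U$. Let $\delta$ be a disjunct of $\chi_v$, let $i\in G$, and let $v\sim_iv'$. If $v$ is not executable at $\delta$, then $\delta\vdash\neg\mathsf{ex}(v)$. Otherwise every $i$-successor of $\delta$ satisfies $[v']C_G\xi\wedge[v']\xi$, and hence proves $\chi_{v'}\wedge[v']\xi$. With (3) we obtain
$$\vdash\chi_v\wedge\mathsf{ex}(v)\to K_i(\chi_{v'}\wedge[v']\xi).$$
The action rule gives $\vdash\chi_u\to[u]C_G\xi$, which completes the induction.

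Some atom proves $\varphi_0$. So $M$ satisfies $\varphi_0$, and it has at most $2^{|\Sigma|}$ states. ∎

**Lemma C.2.** If $\pi$ is tame and $\psi$ is basic, one can compute a basic $\chi$ with $\vdash[\pi]\psi\leftrightarrow\chi$.

*Proof.* Take $B$ from Corollary 4.5. For each node $\rho$ of the graph of $\pi$, put
$$\chi_\rho=\bigwedge\{[u]\psi:u\text{ is a trace of }\rho,\ |u|\le B\}.$$
By that corollary and invariance under bisimulation, $\chi_\rho\leftrightarrow[\rho]\psi$ is valid.

Repeated use of (viii) gives $\vdash[\pi]\psi\to\chi_\pi$. Conversely, consider the formulas $\chi_\rho\to\psi$ for $\rho{\downarrow}$, and $\chi_\rho\to[\alpha]\chi_{\rho'}$ for $\rho\xrightarrow\alpha\rho'$. They are valid and basic, so they are provable by Lemma C.1. The loop rule yields $\vdash\chi_\pi\to[\pi]\psi$. ∎

*Proof of Theorems 4.9 and 4.10.* All modalities are normal in $\vdash$, so provable equivalents can be substituted under them. Applying Lemma C.2 from the inside out gives a basic $\varphi'$ with $\vdash\varphi\leftrightarrow\varphi'$. This equivalence is also an axiom of $\vdash_{S5}$.

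Completeness and the finite model property now follow in both cases from soundness and Lemma C.1. To decide validity, evaluate $\varphi'$ on all models, or all S5 models, up to the size bound for $\neg\varphi'$. ∎

## Appendix D. Undecidability Proof

We prove Theorem 4.11. The idea of reducing a domino problem to iterated relativization is due to Miller and Moss [11]. Here we must carry it out on S5 models, using only the patterns of an arbitrary policy that is not tame.

We use the following theorem of Harel [9]. Given a finite set $T$, relations $\mathsf H,\mathsf V\subseteq T^2$ and $t_0\in T$, it is $\Sigma^1_1$-complete to decide whether there is $f:\mathbb N^2\to T$ such that:

- $(f(k,l),f(k+1,l))\in\mathsf H$ and $(f(k,l),f(k,l+1))\in\mathsf V$ for all $k,l$;
- $f(0,l)=t_0$ for infinitely many $l$.

**The two obstructions.** Let $X$ violate (2) for every choice of agent. Then some diamond occurs in $P[X]$. Either diamonds of two agents occur, or all diamonds belong to one agent and one of them follows a box of another agent. By prefix closure, there are distinct $i,j\in X$ and patterns $\sigma,\sigma'$ over $X$ such that one of the following holds:

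- (a) $\sigma\Diamond_i\in P(G)$ and $\sigma'\Diamond_j\in P(G')$, for some $G,G'\supseteq X$;
- (b) $\sigma\Box_j\sigma'\Diamond_i\in P(G)$, for some $G\supseteq X$.

All epistemic modalities used below belong to agents in $X$. For $G\supseteq X$, the states $(w,\mathsf s)$ of $M\otimes\tau_G(\theta)$ are closed under the relations of these agents. With those relations they form a copy of the restriction of $M$ to $\theta$. We may therefore evaluate every announcement below as a restriction.

**The messages.** Take proposition symbols $q,r_1,r_2$, and put $g_1=r_1\wedge\neg r_2$ and $g_2=r_2\wedge\neg r_1$. For Boolean $g$, write
$$\Box_k^g\psi=K_k(\neg g\vee\psi),\qquad\Diamond_k^g\psi=\hat K_k(g\wedge\psi).$$
Fix $g\in\{g_1,g_2\}$. We pad a formula by a pattern as follows, where $O$ is a single box or diamond:
$$\operatorname{pad}_\varepsilon(\psi)=\psi,\qquad
\operatorname{pad}_{O\nu}(\psi)=\big(q\wedge O^{g\wedge q}\operatorname{pad}_\nu(\psi)\big)\vee\big(\neg q\wedge O^{g\wedge\neg q}\operatorname{pad}_\nu(\psi)\big).$$
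In case (a), let
$$\pi_g=\tau_G\big(\neg g\vee\operatorname{pad}_\sigma(\neg q\vee\Diamond_i^g\neg q)\big)\ ;\ \tau_{G'}\big(\neg g\vee\operatorname{pad}_{\sigma'}(q\vee\Diamond_j^gq)\big).$$
In case (b), let
$$\pi_g=\tau_G\Big(\neg g\vee\operatorname{pad}_\sigma\big(\Box_j^g\operatorname{pad}_{\sigma'}(\neg q\vee\Diamond_i^g\neg q)\big)\Big).$$
Every pattern of these messages is a prefix of the corresponding word in (a) or (b), so $P$ permits them.

Write $\pi_1,\pi_2$ for $\pi_{g_1},\pi_{g_2}$. In any model, $\pi_g$ deletes only $g$-states, and which ones it deletes depends only on the submodel of $g$-states. As $g_1$ and $g_2$ exclude each other, $\pi_1$ and $\pi_2$ commute. Let $M_{k,l}$ be the result of applying them to $M$ respectively $k$ and $l$ times.

**The formula.** Take new symbols $p_t$ for $t\in T$, and put
$$z_a=\hat K_jg_a\wedge[\pi_a]K_j\neg g_a\quad(a=1,2),\qquad F_t=\hat K_i(p_t\wedge z_1\wedge z_2).$$
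Let $\Psi\in\mathcal L_P$ be the conjunction of $\neg g_1\wedge\neg g_2$ and the three formulas
$$[\pi_1^*][\pi_2^*]\bigvee_{t}\Big(F_t\wedge\bigwedge_{t'\ne t}\neg F_{t'}\Big),$$
$$[\pi_1^*][\pi_2^*]\bigwedge_t\Big(F_t\to\Big([\pi_1]\bigvee_{(t,t')\in\mathsf H}F_{t'}\Big)\wedge\Big([\pi_2]\bigvee_{(t,t')\in\mathsf V}F_{t'}\Big)\Big),$$
$$[\pi_2^*]\langle\pi_2^*\rangle F_{t_0}.$$

**Lemma D.1.** If $M,w\models\Psi$, then the required tiling exists and $M$ is infinite.

*Proof.* The state $w$ satisfies neither $g_1$ nor $g_2$, so it is never deleted. Let $f(k,l)$ be the unique $t$ with $M_{k,l},w\models F_t$. The second formula and commutation give the matching conditions. The third formula gives recurrence.

For every $k$, some state of $M_{k,0}$ satisfies $z_1$. The next application of $\pi_1$ deletes either that state or one of its $j$-successors. Hence the sequence $M_{k,0}$ is strictly decreasing, and $M$ is infinite. ∎

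**Lemma D.2.** If the required tiling $f$ exists, then $\Psi$ has an S5 model.

*Proof.* For each $(k,l)$ take a state $x_{k,l}$ satisfying only $p_{f(k,l)}$. Attach to it two fresh chains: $y_0,\dots,y_{2k}$ satisfying $g_1$, and $y'_0,\dots,y'_{2l}$ satisfying $g_2$. The symbol $q$ holds exactly at the chain states of even index.

The equivalence classes are as follows, and all unlisted classes are singletons.

- For $i$: the set of all $x_{k,l}$, and the pairs with indices $\{2r,2r+1\}$ in each chain.
- For $j$: each set $\{x_{k,l},y_0,y'_0\}$, and the pairs with indices $\{2r+1,2r+2\}$ in each chain.

For $g\in\{g_1,g_2\}$, every class contains at most one $(g\wedge q)$-state and at most one $(g\wedge\neg q)$-state. By reflexivity, $\operatorname{pad}_\nu(\psi)$ is therefore equivalent to $\psi$ at the $g$-states of every submodel.

Consider a $g$-chain whose last state has index $2r$. That state is the only one in the chain that falsifies $\neg q\vee\Diamond_i^g\neg q$. In case (a), the first message deletes it, and the second then deletes its predecessor if $r>0$. In case (b), the single message deletes the same states at once.

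So each application of $\pi_g$ removes the last two states of every $g$-chain, or the only state if one is left. The head $y_0$ attached to $x_{k',l'}$ thus survives exactly $k'$ applications of $\pi_1$, and $y'_0$ survives exactly $l'$ applications of $\pi_2$. It follows that
$$M_{k,l},x_{k',l'}\models z_1\wedge z_2\quad\text{iff}\quad(k',l')=(k,l).$$
Hence $M_{k,l},x_{0,0}\models F_t$ iff $t=f(k,l)$, and $M,x_{0,0}\models\Psi$. ∎

The formula $\Psi$ is computable from the tiling instance. By the two lemmas, $\neg\Psi$ is valid iff it is S5-valid iff there is no tiling. This proves $\Pi^1_1$-hardness. Any solvable instance gives a formula with an S5 model and no finite model, which completes the proof of Theorem 4.11. ∎
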